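# Fluctuations of non-deterministic weighted automata over Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of the value that a non-deterministic weighted automaton assigns to a word of length $n$ generated by a finite Markov chain. The transition structure is arbitrary, and the weights may be real, or random with finite variance. On accepted words, subtract a linear term whose slope takes finitely many values, and divide by $\sqrt n$. The result converges in distribution along residue classes of $n$. The limit is a finite mixture of Brownian passage times through finite partial orders, and every such passage time occurs. In matrix terms, this is a limit theorem for products of random min-plus or nonnegative matrices that needs neither memory loss nor positivity.

For min-plus automata with fixed rational weights, a Brownian approximation holds almost surely with error $O(\log n)$. If moreover the automaton is total and all its states are accepting, its expected value is $an+b\sqrt n+o(\sqrt n)$. The coefficient $a$ is known to be approximable. We show that $b$ is not.

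## 1 Introduction

A weighted automaton adds up the weights along each of its runs and returns the least total. Such automata compute edit distances to regular languages, optimal offline costs and ground-state energies of disordered chains. Algebraically, they multiply min-plus matrices selected by the input letters.

*Probabilistic semantics.* Michaliszyn and Otop [1] began the study of non-deterministic weighted automata whose input is generated by a Markov chain. They showed that the limit-average value can be transcendental, that it cannot be computed exactly, and that it can be approximated. This describes the value $V_n$ of the first $n$ letters up to an error $o(n)$. It does not say how $V_n$ is distributed around its linear trend.

*The deterministic case.* For a deterministic automaton, $V_n$ is an additive functional of a finite Markov chain. Its fluctuations are therefore Gaussian within each recurrent class. The Gaussian law is also known for products of min-plus matrices with the *memory loss property*, which asks that some product have tropical rank one with positive probability [2–4].

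*Significance of nondeterminism.* In general the Gaussian law fails. The distance from a uniformly random word to the language $a_1^*\cdots a_k^*$ fluctuates like an extreme eigenvalue of a random Hermitian matrix [5]. The best run follows several strategies in succession, and it uses the whole word to decide when to switch. We prove that this mechanism accounts for all fluctuations of order $\sqrt n$, in every automaton.

### Our contributions

We treat the minimum over runs together with its logarithmic analogue, which corresponds to ordinary products of nonnegative matrices. Weights may be random with finite variance.

- We prove a limit law for every automaton over every finite Markov chain, along residue classes of the length (Theorem 8). With $d$ states, the limit is a mixture of Brownian passage times through partial orders of at most $d$ elements. Each of these passage times is realised with $d$ states (Theorem 3).
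- We prove a central limit theorem without memory loss. For automata, a condition on the unweighted transitions suffices (Corollary 9). For independent, identically distributed (i.i.d.) topical maps with a second moment, rank one can be weakened to a bounded projective image (Theorem 5).
- For min-plus automata with fixed rational weights, we couple $V_n$ with a Brownian passage time so that the error is $O(\log n)$ almost surely (Theorem 11).
- For rational inputs in the min-plus case, the drifts and covariances can be approximated. Nevertheless, it is undecidable whether the limit is Gaussian, and the $\sqrt n$-term of the expected value cannot be approximated (Theorem 12).

### Applications

- The edit distance from a Markovian word to an arbitrary regular language obeys the limit law. So do the completion times of max-plus linear systems with i.i.d. square-integrable delays.
- The logarithmic case covers the number of accepting runs of a finite automaton on a random word. It also covers log-likelihoods in hidden Markov models, whose linear term was studied in [6].

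### Related work

*Random max-plus products.* Laws of large numbers without irreducibility are due to Merlet [7]. Central limit theorems were proved by Resing et al. [2] and Merlet [4] under memory loss, a property studied by Mairesse [3]. It holds for generic weights when all entries are finite [8], but many transition structures exclude it for all weights. Merlet also treats general mixing inputs, which we do not.

*Ordinary matrix products.* The central limit theorems of Furstenberg and Kesten [9] and Hennion [10] need a strictly positive product. For invertible matrices, Benoist and Quint [11] treat reductive groups, where non-Gaussian limits also occur.

*Brownian percolation.* The passage time through a linear order goes back to Glynn and Whitt [12]. For independent standard Brownian motions it is, up to sign, the largest eigenvalue of a GUE matrix [13, 14]. Related limits are known for particular optimisation problems on random words [5, 15, 16]. We know of no earlier result for arbitrary automata.

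*Techniques.* Analysing tropical products through idempotent supports is classical; see Simon [17] and Colcombet and Daviaud [18]. We combine this with the martingale method of Gordin and Lifšic [19], which is also used in [11]. Nonexpansiveness alone turns out to solve the required Poisson equation, so the system never has to forget its past.

## 2 Preliminaries

**Weighted automata.** An automaton $\mathcal A=(\Sigma,Q,Q_0,F,\delta)$ has a finite alphabet, $d=|Q|$ states, initial states $Q_0$, accepting states $F$, and a relation $\delta_a\subseteq Q\times Q$ for each letter $a$. Each letter $a$ also carries a distribution on $\mathbb R^{\delta_a}$ with a finite second moment. Every occurrence of $a$ draws its vector of transition weights independently from this distribution. The weights are *fixed* if all these distributions are point masses, as in [1].

**Values.** Throughout, $x\oplus y$ is either $\min(x,y)$ or $-\log(\exp(-x)+\exp(-y))$. In both cases
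$$\min_i x_i-\log k\ \le\ x_1\oplus\dots\oplus x_k\ \le\ \min_i x_i. \tag{1}$$
The value of a word is the $\oplus$-sum of the total weights of its accepting runs, and is $\infty$ if there are none. Matrices are multiplied in the semiring $(\mathbb R\cup\{\infty\},\oplus,+)$. We write $\|\cdot\|$ for the largest absolute value of a finite entry (zero if there is none), and $\operatorname{osc}x=\max x-\min x$.

### 2.1 Probabilistic semantics

A Markov chain $\mathcal M$ has finitely many states, an initial state, and edges that carry a letter and a positive probability. Let $A_i$ be the weight matrix at position $i$, with entry $\infty$ for a missing transition. We study
$$V_n=\bigoplus_{p\in Q_0,\ q\in F}(A_1\cdots A_n)(p,q).$$

This includes all i.i.d. matrices whose finite entries are square integrable: take the patterns of finite entries as letters. Nonnegative matrices are included by applying $-\log$ to each entry.

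*We assume that $\mathcal M$ has a single bottom strongly connected component (BSCC).* This loses nothing. Conditioning a chain on the BSCC that it enters gives a chain with a single BSCC, so for a general chain one takes a finite mixture of the laws below.

### 2.2 Passage times

Let $T$ be a finite partial order, let $\emptyset\ne P\subseteq T$, and let $x:[0,\infty)\to\mathbb R^T$ be continuous. Define
$$\Phi_P(x,t)=\min\ \sum_{i=1}^r\big(x_{C_i}(t_i)-x_{C_i}(t_{i-1})\big).$$
The minimum ranges over all *routes*, that is, chains $C_1<\dots<C_r$ in $P$ with times $0=t_0\le\dots\le t_r=t$. Directly from the definition,
$$|\Phi_P(x,t)-\Phi_P(x',t)|\le 2|T|\sup_{[0,t]}\|x-x'\|,\qquad \Phi_P(x\circ\theta,t)=\Phi_P(x,\theta(t)) \tag{2}$$
for every continuous nondecreasing $\theta$ with $\theta(0)=0$.

A *Brownian passage time* is a variable $\Phi_P(B,1)$, where $B$ is a centred Brownian motion in $\mathbb R^T$. Its covariance matrix $\Gamma$ may be singular.

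Sequences are extended to real arguments by linear interpolation. We use the *martingale invariance principle* [20, Theorem 7.1.4]. If a martingale $H$ in $\mathbb R^T$ starts at $0$ and has stationary, ergodic, square-integrable increments, then $H(n\,\cdot)/\sqrt n$ converges in distribution, locally uniformly, to a Brownian motion with the covariance of $H(1)$.

## 3 Basic properties

### 3.1 An example computed by hand

A two-state automaton computes the Hamming distance to $a^*b^*$. The first state pays $1$ for each $b$, the second pays $1$ for each $a$, and a run may move once from the first to the second. On a uniformly random word both states pay $1/2$ per letter on average, and their deviations are opposite. By Donsker's theorem, $(V_n-n/2)/\sqrt n$ converges to $\min_{t\le1}\beta(t)-\beta(1)/2$, where $\beta$ is a standard Brownian motion. This is the passage time of $(\beta/2,-\beta/2)$ through a two-element chain.

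### 3.2 Brownian passage times

**Lemma 1.** *If the coordinates $B_C$, $C\in P$, coincide almost surely, then $\Phi_P(B,1)$ is a centred Gaussian variable, possibly zero. Otherwise it has negative mean and is not Gaussian.*

*Proof.* In the first case the sum along every route telescopes. Suppose that $B_C$ and $B_{C'}$ differ, and write $\Phi=\Phi_P(B,1)$. Then $\Phi\le\min(B_C(1),B_{C'}(1))$, which has negative mean.

Let $v>0$ be the largest variance of a variable $B_D(1)$ with $D\in P$, and suppose that $\Phi$ is Gaussian. Since $\Phi\le B_D(1)$, comparing lower tails shows that its variance is at least $v$. But $\Phi\le(B_C(1)+B_{C'}(1))/2$, and this average has variance less than $v$ by the parallelogram law. Comparing upper tails gives a contradiction. ∎

**Lemma 2.** *Let $v\in[0,\infty)^P$ vanish exactly on a nonempty set $P^*$. Let continuous paths $x_n$ converge uniformly to $x$ on $[0,1]$, and let $a_n\to\infty$. Then*
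$$\Phi_P(t\mapsto x_n(t)+a_ntv,\ 1)\to\Phi_{P^*}(x,1).$$

*Proof.* By (2) we may assume $x_n=x$. Routes inside $P^*$ give the upper bound.

The contribution of $x$ to any route is bounded. Hence an optimal route spends time $\eta_n=O(1/a_n)$ outside $P^*$. Delete its elements outside $P^*$ and give their time intervals to neighbouring elements in $P^*$. This yields a route in $P^*$, removes a nonnegative drift term, and moves each switching time by at most $\eta_n$. Uniform continuity of $x$ gives the lower bound. ∎

**Theorem 3 (All passage times occur).** *For every nonempty finite partial order $T$ and every covariance matrix $\Gamma$, there is an automaton with $|T|$ states and fixed real weights such that, over uniformly random words, $V_n/\sqrt n$ converges in distribution to $\Phi_T(B,1)$.*

*Proof.* Take $\Sigma=\{-1,1\}^T$ and $Q=Q_0=F=T$. On the letter $a$, allow a transition from $C$ to every $C'\ge C$, with weight $(\Gamma^{1/2}a)_{C'}$. Let $x$ be the random walk with steps $\Gamma^{1/2}a$. Runs correspond to routes with integer times, and there are polynomially many of them. By (1), $V_n=\Phi_T(x,n)+O(\log n)$. Apply Donsker's theorem and (2). ∎

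## 4 Gaussian fluctuations without memory loss

A map $f:\mathbb R^C\to\mathbb R^C$, with $C$ finite, is *topical* if it is monotone and commutes with adding a constant to all coordinates. Topical maps are nonexpansive for $\|\cdot\|$. If a matrix $M$ has only finite entries, then $x\mapsto xM$ is topical and $\operatorname{osc}(xM)\le2\|M\|$.

Let $T$ be a finite family of nonempty finite sets. Consider i.i.d. triples $(f_k,\tau_k,W_k)$, $k\ge1$, where $f_k$ consists of one topical map $f_k^C$ of $\mathbb R^C$ for each $C\in T$. Assume that
$$\mathbb EW_k^2<\infty,\qquad 1\le\tau_k\le W_k,\qquad \|f_k^C(0)\|\le2W_k,\qquad \sup_x\operatorname{osc}f_k^C(x)\le2W_k. \tag{3}$$
We think of $\tau_k$ as the duration of step $k$. Put $\mu=\mathbb E\tau_1$ and
$$U_C(k)=\min\,(f_k^C\circ\dots\circ f_1^C)(0).$$
By the Borel–Cantelli lemma, $\max_{k\le n}W_k=o(\sqrt n)$ almost surely.

**Lemma 4.** *There are a vector $\lambda\in\mathbb R^T$, a random vector $x_0$ independent of the triples with $\mathbb E\|x_0\|^2\le4\mathbb EW_1^2$, and a martingale $H$ in $\mathbb R^T$ with $H(0)=0$, such that for all $k\ge1$*
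$$\|U(k)-(\tau_1+\dots+\tau_k)\lambda-H(k)\|\le2\|x_0\|+2W_k. \tag{4}$$
*The increments of $H$ are stationary, ergodic and square integrable, and $H(k)$ is a function of $x_0$ and the first $k$ triples.*

*Proof.* Let $\mathcal X=\prod_{C\in T}\{x\in\mathbb R^C:\min x=0\}$. For $x\in\mathcal X$ put $\rho(x,f)=(\min f^C(x^C))_{C\in T}$. Let $f\cdot x\in\mathcal X$ be obtained from $(f^C(x^C))_C$ by subtracting these minima.

The Markov chain $x_k=f_k\cdot x_{k-1}$ has the Feller property. Its laws are tight because $\|x_k\|\le2W_k$. So it has a stationary distribution, and by ergodic decomposition an ergodic one, say $\pi$. Draw $x_0$ from $\pi$, independently of everything else. Then the sequence $(x_{k-1},f_k,\tau_k)$ is stationary and ergodic [21, Chapter I]. The bound on $\mathbb E\|x_0\|^2$ holds because $x_0$ and $x_1$ have the same law.

Let $R_k(x)=\sum_{j\le k}\rho(x_{j-1},f_j)$ for the chain started at $x$. Since topical maps commute with constants,
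$$R_k(x)=\big(\min\,(f_k^C\circ\dots\circ f_1^C)(x^C)\big)_{C\in T}.$$
Thus $R_k(0)=U(k)$, and $R_k$ is $1$-Lipschitz *for every $k$*.

Put $\lambda=\mathbb E\rho(x_0,f_1)/\mu$ and $g_k(x)=\mathbb ER_k(x)-k\mu\lambda$. Each $g_k$ is $1$-Lipschitz and has $\pi$-mean zero, so $\|g_k(x)\|\le\|x\|+\mathbb E\|x_0\|$. The Markov property gives
$$g_{k+1}(x)=g_1(x)+\mathbb Eg_k(f_1\cdot x).$$
By the Arzelà–Ascoli theorem, a subsequence of the averages $(g_1+\dots+g_j)/j$ converges pointwise to a $1$-Lipschitz function $g$. Averaging the last identity and using dominated convergence, we obtain the Poisson equation
$$g(x)=g_1(x)+\mathbb Eg(f_1\cdot x).$$

Consequently the variables
$$\rho(x_{k-1},f_k)-\tau_k\lambda+g(x_k)-g(x_{k-1})$$
have conditional mean zero given the past. They are stationary, ergodic and square integrable. Their partial sums are
$$H(k)=R_k(x_0)-(\tau_1+\dots+\tau_k)\lambda+g(x_k)-g(x_0).$$
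The Lipschitz bounds on $R_k$ and $g$ now give (4). ∎

**Theorem 5 (Central limit theorem).** *Let $\varphi_1,\varphi_2,\dots$ be i.i.d. topical maps of $\mathbb R^d$ with $\mathbb E\|\varphi_1(0)\|^2<\infty$. Suppose that, for some $j$, with positive probability $\operatorname{osc}$ is bounded on the image of $\varphi_j\circ\dots\circ\varphi_1$. Then there are $\lambda\in\mathbb R$ and a centred Gaussian variable $G$ such that*
$$\frac{(\varphi_n\circ\dots\circ\varphi_1)(0)-n\lambda\mathbf 1}{\sqrt n}\ \to\ G\mathbf 1\quad\text{in distribution.}$$

Memory loss is the special case in which the image is a single line parallel to $\mathbf 1=(1,\dots,1)$.

*Proof.* Choose a constant $r$ that bounds the oscillation with positive probability. Cut time into stretches of length $j$, and end a block after each stretch whose composition obeys this bound. The blocks are i.i.d.

Let $f_k$ and $\tau_k$ be the composition and the length of block $k$. Let $W_k$ be $r$ plus the sum of $1+\|\varphi_i(0)\|$ over the block. This is a sum of i.i.d. square-integrable variables up to a stopping time with geometric tail, so it is square integrable by Wald's identities. The inequality $\|\varphi(x)\|\le\|x\|+\|\varphi(0)\|$ gives the rest of (3).

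If $N$ blocks are complete at time $n$, every coordinate at time $n$ is within $W_{N+1}$ of $U(N)$. By (4) it equals $n\lambda+H(N)+o(\sqrt n)$. Since $N/n\to1/\mu$, the invariance principle finishes the proof. ∎

## 5 Decomposing automata into tracks

**Key ideas.** We cut the random word into i.i.d. blocks that all induce the same idempotent relation on states. The classes of this relation are called tracks. Inside a track all block entries are finite, so Lemma 4 applies. A run changes track fewer than $d$ times, so the best run solves a passage problem.

### 5.1 Idempotent blocks

For a finite path $y$ of $\mathcal M$, let $[y]\subseteq Q\times Q$ be the composition, from left to right, of the relations of its letters. Fix a state $s$ in the BSCC. The relations of nonempty cycles at $s$ form a finite semigroup $\mathcal R$. Its minimal ideal contains an idempotent $e$, and $e\mathcal Re$ is a group with identity $e$; this holds in every finite semigroup [22]. Fix a nonempty cycle $u$ at $s$ with $[u]=e$.

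Let $\sigma_0$ be the first time at which the path ends with $u$. Let $\sigma_k$ be the first time at which the path since $\sigma_{k-1}$ has the form
$$y_kuu,\qquad\text{where $y_k$ is a possibly empty cycle at $s$ and } e[y_k]e=e.$$
Call this path the $k$-th *segment*. Its length is $\tau_k=\sigma_k-\sigma_{k-1}$.

Put $\kappa_k=\sigma_k-|u|$. The $k$-th *block* is the part between $\kappa_{k-1}$ and $\kappa_k$, together with its weights. Its path is $uy_ku$, which has length $\tau_k$ and relation $e$.

**Lemma 6.** *The variables $\sigma_0$ and $\tau_k$ have exponential tails. The blocks are i.i.d. and independent of the path up to $\sigma_0$.*

*Proof.* From any state the chain can reach $s$ and traverse $u$ in boundedly many steps. This settles $\sigma_0$.

An unfinished segment can be extended by boundedly many edges to a cycle $z$ at $s$. Fix in advance one cycle for each element of $e\mathcal Re$, and let $v$ be the one for the inverse of $e[z]e$. Since $[v]=e[v]e$, we have $e[zv]e=e$. So continuing with $vuu$ ends the segment, if it has not ended earlier. These continuations have bounded length and probability bounded away from zero, which gives the tail bound.

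By the strong Markov property, the cycles $y_k$ are i.i.d. and independent of the initial path. Given the whole path, the weights at different positions are independent, with laws that depend only on the letters. The claim about blocks follows. ∎

Let $M_k$ be the product of the matrices in block $k$. Its finite entries are exactly those in $e$. Let $W_k$ be the sum of $1+\log d+\|A_i\|$ over block $k$, and define $W_0$ in the same way for the positions up to $\kappa_0$.

By (1), $W_k$ bounds the finite entries of any product of consecutive matrices inside the block. Conditioning on the path and using Minkowski's inequality shows that $\mathbb EW_k^2<\infty$. Hence $W_n^*=\max_{0\le k\le n+2}W_k$ satisfies
$$W_n^*=o(\sqrt n)\ \text{ almost surely},\qquad \mathbb E(W_n^*)^2=O(n). \tag{5}$$
For fixed weights, Lemma 6 gives $W_n^*=O(\log n)$ almost surely.

### 5.2 Tracks

The relation $e$ is transitive. Among the states $c$ with $(c,c)\in e$, call two equivalent if they are related in both directions. The classes are the *tracks*. They form a partial order $T$ with at most $d$ elements, where $C\le C'$ means $C\times C'\subseteq e$.

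Let $M_k^C$ be the restriction of $M_k$ to $C\times C$. The maps $f_k^C(x)=xM_k^C$ satisfy (3). From now on $U$, $\lambda$, $x_0$ and $H$ are those of Lemma 4 for these maps.

For $n\ge\sigma_0$ we use the following notation:

- $N=N(n)$ is the largest $k$ with $\sigma_k\le n$, and $z_n$ is the path from $\sigma_N$ to $n$.
- $I$ is the set of states that a run can occupy at time $\kappa_0$.
- $J_n$ is the set of states from which $F$ is reachable along $uz_n$.
- $P_n$ is the set of tracks $C$ such that $(p,c),(c,q)\in e$ for some $p\in I$, $c\in C$ and $q\in J_n$.

For $n<\sigma_0$ put $P_n=\emptyset$. The set $P_n$ is determined by the path up to $\sigma_0$ together with $z_n$.

**Lemma 7.** *Let $n\ge\sigma_0$. Then $V_n$ is finite if and only if $P_n\ne\emptyset$. In that case*
$$V_n=\Phi_{P_n}(U,N)+O(W_n^*+\log n),$$
*with a constant that depends only on $d$.*

*Proof.* The path from $\kappa_0$ to $n$ has relation $e^N[uz_n]=e[uz_n]$. So $V_n$ is finite exactly when $e$ meets $I\times J_n$. Every pair in $e=e^{d+1}$ is joined by an $e$-walk with a repeated state, and a repeated state lies in a track. Conversely, a track in $P_n$ gives a pair in $e\cap(I\times J_n)$ by transitivity. This proves the first claim.

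Write $W=W_n^*$.

*Products inside a track.* For $0\le i<j\le n+2$ and $p,q\in C$,
$$(M_{i+1}^C\cdots M_j^C)(p,q)=U_C(j)-U_C(i)+O(W). \tag{6}$$
Indeed, changing either $p$ or $q$ changes this entry by at most $2W$. Also, all coordinates of $0M_1^C\cdots M_i^C$ are within $2W$ of $U_C(i)$. Multiplying this vector by the product and using (1) gives (6). In particular, $U$ has slopes $O(W)$ on $[0,n+2]$.

*Itineraries.* If $N\le d$, then both $V_n$ and $\Phi_{P_n}(U,N)$ are $O(W)$. So assume $N>d$. The path $uz_n$ lies within blocks $N+1$ and $N+2$. Hence, up to $O(W)$, the value $V_n$ is the $\oplus$-sum of
$$\sum_{k=1}^NM_k(q_{k-1},q_k)$$
over all $e$-walks $q_0,\dots,q_N$ from $I$ to $J_n$.

Consider a sequence $D_0,\dots,D_N$ of tracks and singletons with $D_{k-1}\times D_k\subseteq e$ for all $k$. Call $k$ *steady* if $D_{k-1}$ and $D_k$ are the same track. The sequence is an *itinerary* if at most $d+1$ of the indices $1,\dots,N$ are not steady.

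The $\oplus$-sum over walks with $q_k\in D_k$ is the $\oplus$-sum of the entries of a product of $O(d)$ matrices. Each factor is either a product as in (6) or a submatrix of a single $M_k$ with finite entries. So this sum equals
$$\sum_{k\text{ steady}}\big(U_{D_k}(k)-U_{D_k}(k-1)\big)+O(W). \tag{7}$$

*Upper bound.* Take a route $C_1<\dots<C_r$, with times $t_i$, that attains $\Phi_{P_n}(U,N)$. Choose $p\in I$ related to $C_1$, and $q\in J_n$ to which $C_r$ is related. Put $D_0=\{p\}$ and $D_N=\{q\}$. For $0<k<N$ put $D_k=C_i$ when $t_{i-1}<k\le t_i$. By transitivity this is an itinerary, and (7) equals $\Phi_{P_n}(U,N)+O(W)$. Restricting an $\oplus$-sum to some of its terms can only increase it.

*Lower bound.* In a walk from $I$ to $J_n$, replace each state by its track, or by its singleton if it lies in no track. By transitivity, a state outside the tracks occurs at most once, and each track occupies an interval of indices. So we obtain an itinerary, and at most $(N+2)^{2d}$ itineraries arise in this way.

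The tracks of such an itinerary form a chain in $P_n$, which is nonempty because $N>d$. Giving each non-steady step to a neighbouring track produces a route and changes (7) by $O(W)$. Thus (7) is at least $\Phi_{P_n}(U,N)-O(W)$. By (1), summing over the itineraries loses at most $2d\log(N+2)$. ∎

## 6 The limit law for all automata

Put $\Gamma=\mathbb E[H(1)H(1)^\top]/\mu$, and let $B$ be a Brownian motion with this covariance. For $P\subseteq T$, let $P^*$ be the set of tracks in $P$ on which $\lambda$ is least. If $P_n\ne\emptyset$, define
$$\Lambda_n=\min_{C\in P_n}\lambda_C,\qquad X_n=\frac{V_n-n\Lambda_n}{\sqrt n}.$$
By convention $X_n=0$ when $P_n=\emptyset$, and $\Phi_\emptyset=0$. Let $m$ be the greatest common divisor of the possible values of $\tau_1$.

**Theorem 8 (Limit law).** *For every automaton with square-integrable weights, every Markov chain with a single BSCC, and either choice of $\oplus$, the following hold.*

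1. *Almost surely, $X_n=o(\sqrt n)$, and for all large $n$ the value $V_n$ is finite exactly when $P_n\ne\emptyset$.*
2. *For each residue class modulo $m$ there is a random set $P\subseteq T$, independent of $B$, such that along this class*
$$(P_n,X_n)\ \to\ \big(P,\Phi_{P^*}(B,1)\big)\quad\text{in distribution},$$
*and $\mathbb EX_n\to\mathbb E\Phi_{P^*}(B,1)$.*
3. *If $F=Q$, then $P_n$ is constant for $n\ge\sigma_0$, and the convergence holds along all $n$.*

*Proof.* *Passing to real time.* Let $\theta$ vanish on $[0,\kappa_0]$, satisfy $\theta(\kappa_k)=k$, and be linear in between. Put $Z=H\circ\theta$. By (4) and $\kappa_0\le W_0$,
$$\sup_{t\le n}\|U(\theta(t))-t\lambda-Z(t)\|=O(\|x_0\|+W_n^*).$$
Moreover $N\le\theta(n)\le N+2$. So Lemma 7 and (2) give, whenever $P_n\ne\emptyset$,
$$V_n=\Phi_{P_n}\big(t\mapsto t\lambda+Z(t),\ n\big)+O(\|x_0\|+W_n^*+\log n), \tag{8}$$
with a deterministic constant.

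Without $Z$, the passage time in (8) is $n\Lambda_n$. Therefore
$$\sqrt n\,|X_n|=O\Big(\max_{k\le n+2}\|H(k)\|+\|x_0\|+W_n^*+\log n\Big).$$
The ergodic theorem, (5) and Lemma 7 prove part 1. Doob's inequality and (5) show that $X_n$ is bounded in $L^2$. So convergence of the means will follow from convergence in distribution.

*The Brownian limit.* Put $K=\lfloor n/\mu-n^{2/3}\rfloor$ and $Z_n(t)=H(Kt)/\sqrt n$ for $t\in[0,1]$. By the invariance principle, $Z_n$ converges in distribution to $B$.

The law of large numbers gives $\sup_{t\le1}|\theta(nt)-Kt|=o(n)$ almost surely. The processes $H(n\,\cdot)/\sqrt n$ are tight in the space of continuous paths. Hence $Z(n\,\cdot)/\sqrt n-Z_n\to0$ uniformly, in probability. The advantage of $Z_n$ is that it depends only on $x_0$ and the first $K$ blocks.

*Asymptotic independence.* Start a sequence of segments at time $0$. Let $r_i$ be the probability that $i$ is a segment boundary, and let $h(z)$ be the probability that the path $z$ is a proper prefix of the first segment. The unfinished segment at time $j$ equals $z$ with probability $r_{j-|z|}h(z)$, and $\sum_zh(z)=\mu$.

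By the renewal theorem [23, Chapter XIII], $r_i\to m/\mu$ along multiples of $m$, while $r_i=0$ elsewhere. By dominated convergence, as $j\to\infty$ within a residue class, the law of the unfinished segment converges in total variation to
$$\nu_{j\bmod m}(z)=\frac m\mu\,h(z)\,\mathbf 1\big[\,|z|\equiv j\ (\mathrm{mod}\ m)\,\big]. \tag{9}$$

Now condition on $x_0$, on the path up to $\sigma_0$, and on the first $K$ blocks. A fresh sequence of segments starts at $\sigma_K$. By Chebyshev's inequality, $n-\sigma_K\to\infty$ in probability. Also $n-\sigma_K\equiv n-\sigma_0\pmod m$. So the total variation distance between the conditional law of $z_n$ and $\nu_{(n-\sigma_0)\bmod m}$ tends to zero in probability.

For $n$ in a fixed residue class, this last law depends only on the initial path, which is independent of $Z_n$. The set $P_n$ is a function of the initial path and $z_n$. Hence $(P_n,Z_n)$ converges in distribution to a pair $(P,B)$ with independent components.

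*Conclusion.* By (8) and (5), on the event $P_n\ne\emptyset$ we have, almost surely,
$$X_n=\Phi_{P_n}\Big(t\mapsto \frac{Z(nt)}{\sqrt n}+\sqrt n\,t(\lambda-\Lambda_n\mathbf 1),\ 1\Big)+o(1).$$
There are finitely many possible sets $P_n$. Lemma 2 and the extended continuous mapping theorem prove part 2.

For part 3, note that $z_n$ is a prefix of a segment $yuu$ with $e[yuu]=e$. So every state of every track has a run along $uz_n$. If $F=Q$, all tracks therefore lie in $J_n$, and $P_n$ depends only on $I$. ∎

The objects $T$, $\lambda$ and $Z$ do not depend on $Q_0$ and $F$. The proof therefore gives joint convergence of all entries of $A_1\cdots A_n$, driven by a single Brownian motion.

**Corollary 9.**

1. *Suppose that, for some path $y$ inside the BSCC, $[y]$ is a Cartesian product of two subsets of $Q$. Then there is at most one track. Hence, conditioned on $V_n<\infty$, the variable $(V_n-n\lambda)/\sqrt n$ has a centred Gaussian limit along every residue class on which $\mathbb P(V_n<\infty)$ does not tend to zero.*
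2. *Suppose that $\mathcal A$ is strongly connected and that $\mathcal M$ has one state and emits every letter. Then the tracks are pairwise incomparable and have the same drift $\lambda_C$. The limit is $\min_{C\in P}B_C(1)$ on the event $P\ne\emptyset$.*

*Proof.* (1) Composing a Cartesian product with any relation gives a Cartesian product. Since $y$ extends to a cycle at $s$, the Cartesian products in $\mathcal R$ form a nonempty ideal. This ideal contains $e$. So any two states with loops in $e$ are equivalent.

(2) Let $c\in C$ and $c'\in C'$, and suppose $C\le C'$. Choose $y$ with $(c',c)\in[y]$. Then $e[y]e$ contains $(c',c)$ and $(c,c)$, so all its positive powers contain $(c',c)$. One of these powers is $e$. Hence $C=C'$.

Now let $C$ and $C'$ be arbitrary, and take $F=Q$. On words beginning with $u$, the initial state $c$ gives $P_n=\{C\}$, so the value grows at rate $\lambda_C$ almost surely. Likewise $c'$ gives the rate $\lambda_{C'}$. Choose $y$ with $(c,c')\in[y]$. With positive probability the word begins with $uyu$, and then a run from $c$ can be in $c'$ just before the second $u$. Thus $\lambda_C\le\lambda_{C'}$, and equality follows by symmetry. ∎

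The hypothesis of part 1 follows from memory loss, and also from the existence of a strictly positive product.

We return to the setting of [1]. The *limit-average value* of an infinite word is the infimum, over its infinite runs, of the upper limit of the average weight. Its expectation is written $\mathbb E_{\mathcal M}(\mathcal A)$. An automaton is *total* if it accepts every finite word that $\mathcal M$ generates.

**Corollary 10.** *Let $\mathcal A$ be total, with fixed weights, $F=Q$ and $\oplus=\min$. Then*
$$\mathbb EV_n=\mathbb E_{\mathcal M}(\mathcal A)\,n+b\sqrt n+o(\sqrt n),\qquad b=\mathbb E\Phi_{P^*}(B,1)\le0.$$
*Moreover, $b=0$ if and only if $\Phi_{P^*}(B,1)$ is Gaussian for every possible value of $P$.*

*Proof.* For $n\ge\sigma_0$ the slope $\Lambda_n$ has a constant value $\Lambda=\lambda_C$, with $C\in P_n$. Every run has weight at least $V_n$ after $n$ letters, so the limit-average value is almost surely at least $\Lambda$.

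Conversely, König's lemma gives a sequence $c_0,c_1,\dots$ in $C$ whose weight after $k$ blocks is $(0M_1^C\cdots M_k^C)(c_k)$ for every $k$. Replacing $c_0$ by a suitable state of $I$ gives an infinite run of limit average $\lambda_C$. Thus $\mathbb E\Lambda=\mathbb E_{\mathcal M}(\mathcal A)$.

Finally, $\mathbb EV_n=n\,\mathbb E\Lambda+\sqrt n\,\mathbb EX_n+O(n\,\mathbb P(\sigma_0>n))$. Apply Lemma 6, Theorem 8 and Lemma 1. ∎

## 7 Approximating automata by Brownian motion

We use the following theorem of Bashtova and Shashkin [24]. Let $Y$ be a continuous vector-valued process with $Y(0)=0$. Suppose that random times $0=s_0<s_1<\dots$ cut it into pieces whose durations and increment paths are jointly i.i.d. Suppose also that $s_1$ and $\sup_{t\le s_1}\|Y(t)\|$ have a finite exponential moment. Then $Y$ can be coupled with a Brownian motion with drift so that, almost surely, their distance on $[0,n]$ is $O(\log n)$.

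**Theorem 11 (Strong approximation).** *Let the weights be fixed and rational, and let $\oplus=\min$. On an extension of the probability space there is a Brownian motion $B$ with covariance $\Gamma$ such that, almost surely, for all $n$ with $P_n\ne\emptyset$,*
$$V_n=\Phi_{P_n}\big(t\mapsto t\lambda+B(t),\ n\big)+O(\log n).$$

*Proof.* Scale the weights to integers, and use the notation of the proof of Lemma 4. The blocks preserve the integer points of $\mathcal X$.

Call a block *marked* if its path is $uu$. This has positive probability. A marked block maps all integer points of $\mathcal X$ into one finite set. The states $x_k$ at the ends of marked blocks therefore form a finite Markov chain. Choose a recurrent state $x^\circ$ of this chain and start from it.

Define $Y(\kappa_k-\kappa_0)=R_k(x^\circ)$ and interpolate linearly. The slopes of $Y$ are bounded by the largest absolute weight. The returns to $x^\circ$ at the ends of marked blocks cut $Y$ into i.i.d. pieces.

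The number of marked blocks in a piece has an exponential tail. The time gaps between marked blocks are i.i.d. with exponential tails. If a piece lasts longer than $cj$, then either it contains more than $j$ gaps, or its first $j$ gaps last longer than $cj$. For a large constant $c$, both probabilities are exponentially small in $j$. So the quoted theorem applies.

We have $\|R_k(x^\circ)-U(k)\|\le\|x^\circ\|$. By (4) and the invariance principle, the resulting Brownian motion must have drift $\lambda$ and covariance $\Gamma$. Since $n-(\kappa_N-\kappa_0)=O(\log n)$ almost surely, Lemma 7 and (2) give $V_n=\Phi_{P_n}(Y,n)+O(\log n)$. Another application of (2) finishes the proof. ∎

The error term cannot be improved. A three-state automaton returns minus the length of the longest factor in $a^*$: it waits at no cost, collects $-1$ for each of some consecutive letters $a$, and waits again. Over uniform words in $\{a,b\}^*$ its tracks are the two waiting states, so $\lambda=0$ and $\Gamma=0$. Yet $V_n\sim-\log_2n$.

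## 8 The computational problems

In this section $\oplus=\min$, the weights are fixed and rational, and the edge probabilities are rational.

**Theorem 12.**

1. *The order $T$ and the period $m$ are computable. The vector $\lambda$, the matrix $\Gamma$ and the law of $P$ for each residue class can be approximated to any precision. In particular, in both cases of Corollary 9 all parameters of the limit law can be approximated.*
2. *It is undecidable whether the limit law is Gaussian, and no algorithm approximates the coefficient $b$ of Corollary 10 within $1/3$. Both statements hold for total automata with $F=Q$ over the uniform distribution.*

*Proof.* (1) The objects $\mathcal R$, $e$, $u$ and $T$ are found by finite search. The segments form an effectively regular language, so $m$ is computable.

The tail bounds in Lemma 6 are effective. By truncating series we can therefore approximate $\mu$, the laws (9), the law of $P$, the number $\mathbb EW_1^2$, and the first two moments of $(U(k),\kappa_k-\kappa_0)$ for each $k$.

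The error in (4) has $L^2$-norm at most $6(\mathbb EW_1^2)^{1/2}$. Also $\mathbb EH(k)=0$ and $\mathbb E[H(k)H(k)^\top]=k\mu\Gamma$. Hence
$$\frac{\mathbb EU(k)}{k\mu}=\lambda+O(1/k),\qquad \frac{\operatorname{Cov}\big(U(k)-(\kappa_k-\kappa_0)\lambda\big)}{k\mu}=\Gamma+O(1/\sqrt k),$$
with computable constants. In the cases of Corollary 9 we have $P^*=P$, so no comparison of drifts is needed.

(2) It is undecidable whether a min-plus automaton $\mathcal U$ with integer weights satisfies $\mathcal U(w)\le0$ for all words $w$ [25, 26]. We may assume that $\mathcal U$ accepts every word, since this is decidable, and that it gives the empty word the value $0$. As in [1], we compare $\mathcal U$ with an automaton $\mathcal U'$ for $\min(\mathcal U,0)$.

Add a letter $\#$. In each of the two automata, let it lead from every accepting state to every initial state at cost $0$. Then attach a sign $\pm1$ to every letter, including $\#$. Add the sign to the weights in the copy of $\mathcal U$, and subtract it in the copy of $\mathcal U'$. Let $\mathcal A$ be the disjoint union, with all states made accepting. It is total.

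Write a uniformly random word, without its signs, as $w_1\#\cdots w_j\#w'$. Let $\varepsilon_n$ be the sum of its signs, which are independent of the unsigned word. Then
$$V_n=\min\Big(\sum_{i\le j}\mathcal U(w_i)+\varepsilon_n,\ \ \sum_{i\le j}\mathcal U'(w_i)-\varepsilon_n\Big)+O(|w'|).$$
By the central limit theorem for renewal-reward processes, $\sum_{i\le j}\mathcal U'(w_i)$, centred at its linear trend and divided by $\sqrt n$, converges to a centred Gaussian variable $G$. Independently, $\varepsilon_n/\sqrt n$ converges to a standard Gaussian variable $G'$.

If $\mathcal U\le0$ everywhere, the two sums coincide and the limit is $\min(G+G',G-G')$. It is not Gaussian by Lemma 1, and $b=-\sqrt{2/\pi}<-2/3$.

Otherwise $\mathbb E\,\mathcal U(w_1)>\mathbb E\,\mathcal U'(w_1)$. Almost surely the second term is then the smaller one for all large $n$. The limit is the Gaussian variable $G-G'$, and $b=0$. ∎
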